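# Widths of Equality Constrained 0-1 Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The width of a polytope in a direction $c$ is the gap between the maximum and the minimum of $cx$ on the polytope. This paper asks how much of a 0-1 polytope can be recovered from its widths. It answers the question for the equality constrained 0-1 polytopes, i.e., the convex hulls of the sets $\{x\in\{0,1\}^n \mid Ax=b\}$.

First, we show that a set of integer vectors which is in no direction wider than such a polytope has at most as many elements as the polytope has vertices. The bound is attained only by the vertex set itself, up to a translation and the reflection of a Cartesian factor. Next, we show that the widths determine such a polytope among all integral polytopes, up to the same two operations. The second result holds for every 0-1 polytope satisfying Property B of Matsui and Tamura. In the last section, we show that neither result extends to all 0-1 polytopes. In particular, two 0-1 polytopes with the same widths can have different numbers of vertices.

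## 1 Introduction

If we maximize and minimize a linear function $cx$ over a polytope $P$ and keep only the gap between the two values, we obtain the *width* $w_P(c)$. Knowing all the widths is the same as knowing the difference body $P-P$. In general this says little about $P$, since the polytopes $(1-t)P+t(-P)$, $0\le t\le 1$, all have the same widths. Nor is $P$ usually the largest body with its widths. By the Brunn–Minkowski inequality, a full-dimensional polytope without a center of symmetry has smaller volume than $\frac12(P-P)$. Restricting to integral polytopes does not remove these effects, even in the plane (Example 5.1).

In this paper, we show that the equality constrained 0-1 polytopes behave in the opposite way. Such a polytope $P$ is the convex hull of a nonempty set $V=\{x\in\{0,1\}^n\mid Ax=b\}$, where $A$ and $b$ are real. Matsui and Tamura [8] described the adjacency structure of $P$ through the difference vectors of monotone vertex sequences. Their main tool, Property B, implies that these vectors can be added in any order without leaving $V$. We ask the reverse question: do the difference vectors, or even just their convex hull $P-P$, determine the polytope?

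There is one evident ambiguity. If $V=V'\times V''$ for some partition of the coordinates, then reflecting $V''$ does not change the widths. We call the result a *partial reflection* of $V$, allowing $V$ itself and the full reflection $\mathbf 1-V$. For every equality constrained 0-1 polytope $P$, we prove the following.

(1) If $S\subseteq Z^n$ and $w_S(c)\le w_P(c)$ for all $c$, then $|S|\le |V|$. Equality holds exactly for the translates of the partial reflections of $V$.

(2) The integral polytopes with the same widths as $P$ are exactly the integer translates of the partial reflections of $P$.

No assumption such as total unimodularity is made on $A$. The statements apply to set partitioning and perfect matching polytopes. Through slack variables, they also apply to set packing, vertex packing, matching and order polytopes.

To our knowledge the question has not been considered for this class, but it has several relatives. The widths of a matroid base polytope carry the same information as the connectivity function of the matroid. Cunningham conjectured that this function determines a connected matroid up to duality. Seymour [12] proved this for binary matroids and disproved it in general; see also Lemos [6]. Statement (2) is a theorem of the same kind for a different class, and the competing polytope may be any integral polytope. In the covariogram problem [2, 4, 11], a finite set is to be recovered from its difference vectors together with their multiplicities. Here only the convex hull of the difference vectors is given, and the main task is to recover the multiplicities. The last step then uses the factorization method of Rosenblatt and Seymour [11].

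Two known inequalities are special cases of (1). One is the bound for uniform families of bounded diameter which follows from the theorem of Ray-Chaudhuri and Wilson [10]. The other is the theorem of Csikvári and Imolay [3, Theorem 1.11] that, in an Eulerian graph, no in-degree sequence has more orientations than the balanced one. The device of counting pairs and applying induction, which we use in Theorem 3.1, appears in their proof.

Section 2 restates Property B in terms of difference vectors. Section 3 gives a comparison theorem for arbitrary finite sets and derives (1). Section 4 proves (2) for all 0-1 polytopes satisfying Property B. Section 5 shows by examples which assumptions cannot be dropped.

## 2 Fundamental properties

In this section, we fix the notation and prove three lemmas on difference vectors.

For a nonempty finite set $S\subseteq R^n$, put
$$D(S)=\{y-x\mid x,y\in S\},\qquad w_S(c)=\max_{x\in S}cx-\min_{x\in S}cx .$$
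A set and its convex hull have the same widths, and $w_S$ is the support function of $\operatorname{conv}D(S)$. Hence, for polytopes $P$ and $Q$,
$$w_S\le w_P\iff D(S)\subseteq P-P,\qquad\quad w_Q=w_P\iff Q-Q=P-P .$$
If $S\subseteq Z^n$ and $D(S)\subseteq[-1,1]^n$, then an integer translate of $S$ lies in $\{0,1\}^n$. A *0-1 polytope* is the convex hull of a nonempty subset of $\{0,1\}^n$, and this subset is its vertex set. The all-one vector is denoted by $\mathbf 1$, and the *support* of a vector is the set of indices of its nonzero entries.

For $J\subseteq\{1,\dots,n\}$, let $r_J$ be the map which replaces $x_j$ by $1-x_j$ for every $j\in J$. We say that $J$ *splits* a set $V\subseteq\{0,1\}^n$ when $V$ is the Cartesian product of its projections to $J$ and to the complement of $J$. The empty set and the whole index set always split $V$. When $J$ splits $V$, we call $r_J(V)$ and $r_J(\operatorname{conv}V)$ *partial reflections* of $V$ and $\operatorname{conv}V$. Since $D(V'\times V'')=D(V')\times D(V'')$, a partial reflection preserves $D(V)$ and the widths.

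Following [8], a sequence $(x^0,x^1,\dots,x^K)$ of distinct vertices of a polytope $P$ is a *monotone vertex sequence* if every coordinate is non-decreasing or non-increasing along it. Its *difference vectors* are $x^i-x^{i-1}$. The two properties introduced in [8] are as follows.

**Property A:** Any two non-adjacent vertices of $P$ are the ends of a monotone vertex sequence with three terms.

**Property B:** For every monotone vertex sequence $(x^1,x^2,x^3)$ of $P$, the point $x^1-x^2+x^3$ is a vertex of $P$.

Every 0-1 polytope satisfies Property A [8, Lemma 2.1]. Every equality constrained 0-1 polytope satisfies Property B [8, Lemma 2.2].

For $X\subseteq\{0,1\}^n$ and $d\in\{0,\pm1\}^n$, put
$$X[d]=\{x\in X\mid x+d\in\{0,1\}^n\}.$$
Thus $X[d]$ consists of the points of $X$ with $x_j=0$ where $d_j=1$, and $x_j=1$ where $d_j=-1$. If it is nonempty, it is the set of points of $X$ at which $dx$ is minimum.

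The first lemma says that, under Property B, a difference vector can be used at every vertex where it does not lead out of the unit cube.

**Lemma 2.1** *A 0-1 polytope with vertex set $V$ satisfies Property B if and only if $V[d]+d\subseteq V$ for every $d\in D(V)$.*

**Proof.** Assume Property B. Let $d=z-y\ne0$ with $y,z\in V$, and let $x\in V[d]$. On the support of $d$ we have $x_j=y_j$, and elsewhere $y_j=z_j$. If $x=y$, then $x+d=z\in V$. Otherwise $(x,y,z)$ is a monotone vertex sequence, and so $x+d=x-y+z\in V$.

Conversely, if $(x^1,x^2,x^3)$ is a monotone vertex sequence, then $x^1\in V[x^3-x^2]$. So the stated condition gives $x^1-x^2+x^3\in V$. □

**Lemma 2.2** *Let $X,Y\subseteq\{0,1\}^n$ be nonempty, and let $d$ be an integer vector in $\operatorname{conv}Y-\operatorname{conv}X$. Then $d\in\{0,\pm1\}^n$, and both $X[d]$ and $Y[-d]$ are nonempty.*

**Proof.** Write $d=q-p$ with $p\in\operatorname{conv}X$ and $q\in\operatorname{conv}Y$. Both points lie in $[0,1]^n$, so $d\in\{0,\pm1\}^n$. Moreover, $p_j=0$ where $d_j=1$, and $p_j=1$ where $d_j=-1$. Hence every point of $X$ with positive weight in a convex combination for $p$ belongs to $X[d]$. The same argument applies to $q$ and $Y[-d]$. □

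**Lemma 2.3** *If $P$ is an equality constrained 0-1 polytope with vertex set $V$, then $(P-P)\cap Z^n=D(V)$.*

**Proof.** Let $d$ be an integer vector in $P-P$. Then $Ad=0$, and Lemma 2.2 gives a vertex $x\in V[d]$. The vector $x+d$ is 0-1 valued and satisfies $A(x+d)=b$. Thus $d\in D(V)$. The other inclusion is clear. □

## 3 The number of vertices

We begin this section with arbitrary finite sets. Property B and the equality constraints are added later.

A *cube* is a set of the form
$$\Big\{x+\sum_{i\in I}d^i\;\Big|\;I\subseteq\{1,\dots,K\}\Big\},$$
where $K\ge0$ and $x,d^1,\dots,d^K\in R^n$. These are the vertex sets which Matsui and Tamura obtain from a monotone vertex sequence [8, Theorem 3.1]. For finite sets $S,T\subseteq R^n$, we write $S\preceq T$ if every cube contained in $S$ has a translate contained in $T$. We also put
$$S_d=\{x\in S\mid x+d\in S\},\qquad g_S(d)=|S_d| .$$
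The function $g_S$ is the *covariogram* of $S$. It satisfies $g_S(0)=|S|$ and $\sum_{d\ne0}g_S(d)=|S|(|S|-1)$.

The relation $S\preceq T$ only records which cubes occur. The following theorem turns this into a statement about numbers.

**Theorem 3.1** *Let $S,T\subseteq R^n$ be finite sets with $S\preceq T$. Then $g_S(d)\le g_T(d)$ for every $d$, and in particular $|S|\le|T|$. If $|S|=|T|$, then $g_S=g_T$.*

**Proof.** We use induction on $|S|$. The case $S=\emptyset$ is trivial. Let $S\neq\emptyset$. Since a single point is a cube, $T\ne\emptyset$.

Fix $d\ne0$, and let $C$ be a cube in $S_d$. Then $C\cup(C+d)$ is a cube in $S$, so $T$ contains $(C+t)\cup(C+d+t)$ for some $t$. This means that $C+t\subseteq T_d$. Hence $S_d\preceq T_d$. A point of $S$ which maximizes $dx$ is not in $S_d$, so $|S_d|<|S|$. The induction hypothesis gives $g_S(d)\le g_T(d)$.

Summing over all $d\ne0$, we obtain
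$$|S|(|S|-1)\le|T|(|T|-1).$$
As $|T|\ge1$, it follows that $|S|\le|T|$, which is the inequality for $d=0$. If $|S|=|T|$, then the two sums are equal, and so are their terms. □

For the case of equality, we apply the method of Rosenblatt and Seymour [11] to 0-1 vectors.

**Lemma 3.2** *Let $S,T\subseteq\{0,1\}^n$ be nonempty sets with $g_S=g_T$. Then $S$ is a translate of a partial reflection of $T$.*

**Proof.** The ring $Z[z_1^{\pm1},\dots,z_n^{\pm1}]$ has unique factorization, and its units are the signed monomials $\pm z^t$. Put $f_S=\sum_{x\in S}z^x$ and $f^*(z)=f(z_1^{-1},\dots,z_n^{-1})$. The coefficient of $z^d$ in $f_Sf_S^*$ is $g_S(d)$. Hence
$$f_Sf_S^*=f_Tf_T^* .$$
For $f\ne0$, let $\delta_j(f)$ be the largest exponent of $z_j$ in $f$ minus the smallest one. Then $\delta_j$ is additive on products and $\delta_j(f^*)=\delta_j(f)$. Therefore $\delta_j(f_S)=\delta_j(f_T)\le1$ for all $j$.

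Write $f_T$ as a unit times irreducible elements $p_1,\dots,p_k$, and put $J_i=\{j\mid\delta_j(p_i)=1\}$. The sets $J_i$ are pairwise disjoint. They are nonempty, because no prime number divides $f_T$. We may assume that $p_i$ involves only the variables indexed by $J_i$.

Up to a unit, $f_S$ is a product of some members of the list $p_1,p_1^*,\dots,p_k,p_k^*$. For $j\in J_i$ we have $\delta_j(f_S)=1$, so exactly one of $p_i,p_i^*$ is used. Let $J$ be the union of the sets $J_i$ for which $p_i^*$ is used. Then
$$f_T=pq,\qquad f_S=\pm z^tpq^*,$$
where $q$ involves only the variables indexed by $J$, and $p$ only the others. No terms combine or cancel in these products. Let $E(p)$ and $E(q)$ be the sets of exponent vectors of $p$ and $q$. Then $T=E(p)\times E(q)$, and $S$ is a translate of $E(p)\times(-E(q))$. Thus $J$ splits $T$, and $S$ is a translate of $r_J(T)$. □

Under Property B, the difference vectors already decide which cubes occur.

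**Theorem 3.3** *Let $V$ be the vertex set of a 0-1 polytope satisfying Property B, and let $S\subseteq Z^n$ be a nonempty set with $D(S)\subseteq D(V)$. Then $g_S(d)\le g_V(d)$ for every $d$, and in particular $|S|\le|V|$. The equality $|S|=|V|$ holds if and only if $S$ is a translate of a partial reflection of $V$.*

**Proof.** After a translation, we may assume $S\subseteq\{0,1\}^n$. Consider a cube in $S$ given by $x,d^1,\dots,d^K$. If two of the vectors $d^i$ were nonzero in the same coordinate, this coordinate would take three different values on the cube. So their supports are pairwise disjoint.

The vector $d=d^1+\dots+d^K$ belongs to $D(S)\subseteq D(V)$. Choose $v\in V$ with $v+d\in V$. For $I\subseteq\{1,\dots,K\}$, put $d^I=\sum_{i\in I}d^i$. Each coordinate of $v+d^I$ equals that of $v$ or that of $v+d$, so $v\in V[d^I]$. Also $d^I\in D(S)\subseteq D(V)$. By Lemma 2.1, $v+d^I\in V$. Thus $V$ contains a translate of the cube, and $S\preceq V$.

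The inequalities now follow from Theorem 3.1. If $|S|=|V|$, then $g_S=g_V$ and Lemma 3.2 applies. The converse is clear. □

We can now prove statement (1) of the introduction.

**Theorem 3.4** *Let $P$ be an equality constrained 0-1 polytope with vertex set $V$. Let $S\subseteq Z^n$ be a nonempty finite set with $w_S(c)\le w_P(c)$ for all $c\in R^n$. Then $g_S(d)\le g_V(d)$ for every $d$, and in particular $|S|\le|V|$. The equality $|S|=|V|$ holds if and only if $S$ is a translate of a partial reflection of $V$.*

**Proof.** By Lemma 2.3, $D(S)\subseteq(P-P)\cap Z^n=D(V)$. Since $P$ satisfies Property B, Theorem 3.3 applies. □

For example, take the single equation $x_1+\dots+x_n=k$ with $1\le k\le n/2$. Consider a family of equally large subsets of an $n$-set in which $|F\setminus G|\le k$ for all members $F,G$. The theorem says that it has at most $\binom nk$ members, a bound which also follows from [10]. Only the family of all $k$-subsets and the family of all $(n-k)$-subsets attain it.

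For the assignment polytope, the theorem concerns sets of $m\times m$ integer matrices in which every difference of two members is a difference of two permutation matrices. Such a set has at most $m!$ members. Equality holds only for translates of the set of permutation matrices and of its negative.

At the end of this section, we compare different right-hand sides. Fix $A$, and put $V(b)=\{x\in\{0,1\}^n\mid Ax=b\}$ and $P(b)=\operatorname{conv}V(b)$.

**Corollary 3.5** *Let $V(b)$ be nonempty.*

*(1) If $V(b')$ is nonempty and $w_{P(b)}\le w_{P(b')}$, then $P(b)$ has at most as many edges as $P(b')$.*

*(2) Let $b'=(1-t)b+t(A\mathbf 1-b)$, where $0<t<1$ and $b'\ne b$. If all vertices of $\{x\in[0,1]^n\mid Ax=b'\}$ are integral, then $|V(b)|<|V(b')|$.*

**Proof.** (1) By Properties A,B, two vertices $x$ and $x+d$ are non-adjacent if and only if they are the ends of a monotone vertex sequence with three terms. This happens if and only if $Ae=0$ for some $e\notin\{0,d\}$ obtained from $d$ by replacing some entries by zero. This condition depends only on $A$ and $d$. So it suffices to sum the inequalities $g_{V(b)}(d)\le g_{V(b')}(d)$ over the nonzero vectors $d$ for which no such $e$ exists.

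(2) The polytope $M=(1-t)P(b)+t(\mathbf 1-P(b))$ has the same widths as $P(b)$. By the integrality assumption, $M\subseteq P(b')$. Hence Theorem 3.4 gives $|V(b)|\le|V(b')|$.

Suppose that equality holds. Then $V(b)$ is a translate of a partial reflection of $V(b')$, so $P(b')$ has the same widths as its subset $M$. This implies $M=P(b')$. A vertex of $M$ has the form $(1-t)x+t(\mathbf 1-y)$ with $x,y\in V(b)$. It is 0-1 valued, so $x=\mathbf 1-y$. Then $b=A\mathbf 1-b$, and hence $b'=b$, a contradiction. □

The integrality assumption in (2) holds when $A$ is totally unimodular and $b'$ is integral. For the incidence matrix of an oriented Eulerian graph and $t=1/2$, we obtain the theorem of Csikvári and Imolay [3] with strict inequality. Related log-concavity results for totally unimodular systems were obtained recently by Leake and Mohammadi Yekta [5].

## 4 Polytopes with the same widths

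In this section, we determine all integral polytopes with the same widths as a 0-1 polytope $P$ satisfying Property B. This does not follow directly from Section 3. Lemma 2.3 is no longer available, and nothing is known in advance about the number of vertices of the other polytope. To make an induction work, we consider the more general equation
$$\operatorname{conv}Y-\operatorname{conv}X=P-P, \tag{4.1}$$
where $X$ and $Y$ are nonempty subsets of $\{0,1\}^n$. Since $P-P$ is symmetric about the origin, the roles of $X$ and $Y$ can be exchanged.

**Lemma 4.1** *Let $P$ be a 0-1 polytope with vertex set $V$, and assume (4.1). Then the difference of any two adjacent vertices of $\operatorname{conv}X$, or of $\operatorname{conv}Y$, belongs to $D(V)$.*

**Proof.** The edge directions of a Minkowski sum of polytopes are exactly the edge directions of its summands. So the given difference is parallel to the difference of two adjacent vertices of $P$. Both vectors have entries in $\{0,\pm1\}$, and hence they agree up to sign. □

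**Lemma 4.2** *Let $P$ be a 0-1 polytope satisfying Property B with vertex set $V$, and assume (4.1). Then $X=Y$, and $X[d]+d\subseteq X$ for every $d\in D(V)$.*

**Proof.** We use induction on $|V|$. If $|V|=1$, then $X$ and $Y$ consist of the same single point. Let $|V|\ge2$, and take any nonzero $d\in D(V)$.

By Lemma 2.2, the sets $X[d]$, $Y[-d]$, $V[d]$ and $V[-d]$ are nonempty. On each side of (4.1), take the face on which $dx$ is maximum. This gives
$$\operatorname{conv}Y[-d]-\operatorname{conv}X[d]=\operatorname{conv}V[-d]-\operatorname{conv}V[d].$$
Lemma 2.1, applied to $d$ and $-d$, shows that $V[-d]=V[d]+d$. Subtracting $d$ from both sides, we obtain
$$\operatorname{conv}(Y[-d]-d)-\operatorname{conv}X[d]=\operatorname{conv}V[d]-\operatorname{conv}V[d].$$
This is again an equation of the form (4.1), since $Y[-d]-d\subseteq\{0,1\}^n$. The set $V[d]$ is obtained from $V$ by fixing some coordinates, so its convex hull satisfies Property B. It is a proper subset of $V$, since it is disjoint from $V[-d]$. By the induction hypothesis,
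$$X[d]+d=Y[-d]\qquad\text{for every nonzero }d\in D(V). \tag{4.2}$$

Since $P-P$ is not a point, one of $X,Y$ has at least two elements. By symmetry, let it be $X$. Take any $x\in X$ and a vertex $x'$ adjacent to $x$ on $\operatorname{conv}X$. By Lemma 4.1, $d=x-x'$ belongs to $D(V)$. Since $x'\in X[d]$, equation (4.2) gives $x\in Y$. Thus $X\subseteq Y$. Now $Y$ also has at least two elements, and the same argument gives $Y\subseteq X$. The last assertion follows from (4.2). □

The following theorem contains statement (2) of the introduction.

**Theorem 4.3** *Let $P\subseteq R^n$ be a 0-1 polytope satisfying Property B, and let $Q\subseteq R^n$ be a polytope with integral vertices. Then $w_Q=w_P$ if and only if $Q$ is a translate of a partial reflection of $P$.*

**Proof.** The if part was noted in Section 2. Suppose that $Q-Q=P-P$. After a translation, $Q$ is a 0-1 polytope. Let $X$ and $V$ be the vertex sets of $Q$ and $P$. Then (4.1) holds with $Y=X$. We show that $D(X)=D(V)$.

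Let $d\in D(V)$. By Lemma 2.2, $X[d]$ is nonempty, and by Lemma 4.2, $X[d]+d\subseteq X$. So $d\in D(X)$.

Conversely, let $d=y-x$ for distinct $x,y\in X$. Start with the sequence $(x,y)$. As long as two consecutive vertices are non-adjacent on $Q$, insert a vertex between them by Property A. We arrive at a monotone vertex sequence from $x$ to $y$ whose consecutive vertices are adjacent. Its difference vectors $d^1,\dots,d^K$ have pairwise disjoint supports and sum to $d$. By Lemma 4.1, they all belong to $D(V)$.

Since $d\in P-P$, Lemma 2.2 gives a vertex $v\in V[d]$. The vectors $v+d^1+\dots+d^i$ are 0-1 valued for $i=1,\dots,K$. Applying Lemma 2.1 successively, we see that they all belong to $V$. In particular $v+d\in V$, and so $d\in D(V)$.

Thus $D(X)=D(V)$. By Lemma 4.2, $X[d]+d\subseteq X$ for every $d\in D(X)$, so $Q$ also satisfies Property B by Lemma 2.1. We can therefore apply Theorem 3.3 in both directions, and we obtain $|X|=|V|$. The equality case of that theorem completes the proof. □

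In particular, if no nonempty proper index set splits $V$, then the only integral polytopes with the widths of $P$ are the translates of $P$ and $-P$.

Packing problems are usually written without slack variables. Both theorems hold in that form as well.

**Corollary 4.4** *Let $A$ and $b$ be integral, and let $V=\{x\in\{0,1\}^n\mid b\le Ax\le b+\mathbf 1\}$ be nonempty. Then the conclusions of Theorems 3.4 and 4.3 hold for $P=\operatorname{conv}V$.*

**Proof.** The injective affine map $\varphi(x)=(x,Ax-b)$ sends integer vectors to integer vectors. It sends $V$ onto the set of 0-1 solutions $(x,s)$ of $Ax-s=b$. We have $w_{\varphi(S)}(c,c')=w_S(c+c'A)$ and $g_{\varphi(S)}(d,Ad)=g_S(d)$. So we may apply the two theorems to the images under $\varphi$. If $J$ splits $\varphi(V)$, then $J'=J\cap\{1,\dots,n\}$ splits $V$. Deleting the slack coordinates turns a translate of $r_J(\varphi(V))$ into a translate of $r_{J'}(V)$. □

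## 5 Discussions

We have shown that an equality constrained 0-1 polytope is determined by its widths among integral polytopes, up to translations and partial reflections. Its vertex set is also a largest set of integer vectors that these widths allow. The following four examples show the roles of the assumptions.

**Example 5.1** *The variables must be 0-1 valued.* The set $\{x\in\{0,1,2\}^3\mid x_1+x_2+x_3=b\}$ has six points for $b=2$ and seven points for $b=3$. The convex hulls are a triangle and a hexagon. Both have the difference body $\operatorname{conv}\{2(e_i-e_j)\mid i\ne j\}$, where $e_i$ are the unit vectors. The triangle satisfies Properties A,B, since it has no non-adjacent pair and no monotone vertex sequence with three terms.

**Example 5.2** *The widths of a general 0-1 polytope do not determine its number of vertices.* In $R^3$, put $T=\{e_1,e_2,e_3\}$, $T'=\mathbf 1-T$ and $O=T\cup T'$. Define subsets of $\{0,1\}^6$ by
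$$\begin{aligned}
X&=(O\times O)\cup(\{0\}\times T)\cup(T\times\{0\})\cup\{(0,0)\},\\
Y&=(O\times O)\cup(\{0\}\times T)\cup(T'\times\{\mathbf 1\}).
\end{aligned}$$
They have 43 and 42 elements. Write $\pm W$ for $W\cup(-W)$, and put
$$E=\big(D(O)\times D(O)\big)\cup\pm\big(O\times(O-T)\big)\cup\pm\big((O-T)\times O\big).$$
Note that $\mathbf 1-O=O$, $T'-O=O-T$ and $T\subseteq O-T\subseteq D(O)$. Taking differences of the listed parts, we find
$$D(X)=E\cup\pm(O\times O),\qquad D(Y)=E\cup\pm(T'\times T').$$
Since $T\subseteq O-T$, the set $E$ contains $O\times T$ and $T\times O$. Hence $D(X)=D(Y)$, and the two polytopes have the same widths. Their $k$-th Cartesian powers have the same widths, and their numbers of vertices are in the ratio $(43/42)^k$.

**Example 5.3** *In Theorem 4.3, it is not enough that $P$ is combinatorial.* A 0-1 polytope is *combinatorial* in the sense of Naddef and Pulleyblank [9] if the sum of any two non-adjacent vertices is also the sum of another pair of vertices. This is Property C of [8], which is weaker than Property B for 0-1 polytopes. Matroid base polytopes have it by symmetric exchange. The failure for matroids is due to Seymour [12]; we include a small instance.

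Let $H$ be the set of vectors in $\{0,1\}^8$ with four ones, and let $u=(1,1,1,1,0,0,0,0)$ and $v=(1,1,0,0,1,1,0,0)$. Put $X=H\setminus\{u,v\}$ and $Y=H\setminus\{u,\mathbf 1-v\}$. In each case the two deleted vectors have Hamming distance 4, so $X$ and $Y$ are the sets of bases of sparse paving matroids.

A nonzero $d\in D(H)$ with $j$ positive entries is realized by $\binom{8-2j}{4-j}$ disjoint pairs. For $j\le2$, two deletions cannot destroy all of them. For $j=3$ there are two pairs, and the distances from one pair to the other are 2 and 8, so one pair survives. For $j=4$ there is one antipodal pair. Therefore
$$D(X)=D(Y)=D(H)\setminus\pm\{2u-\mathbf 1,\,2v-\mathbf 1\}.$$
A nonempty proper index set $J$ cannot split $X$. Indeed, $\sum_{j\in J}x_j$ would then be constant on $X$, whereas $D(X)$ contains every $e_i-e_j$. Finally, $Y$ is not a translate of $X$ or of $\mathbf 1-X$.

**Example 5.4** *In Theorem 3.4, the equality constraints cannot be replaced by Property B.* Choose $N=n^3$ vectors independently and uniformly from $\{0,1\}^n$. Let $V$ be the set obtained, and let $P=\operatorname{conv}V$. The probability that $P$ has a monotone vertex sequence with three terms is at most $N^3(3/4)^n$. If it has none, it satisfies Property B.

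Let $d\in\{0,\pm1\}^n$ have at most eight nonzero entries. Let $m_d$ be the center of the face of the unit cube with vertex set $\{0,1\}^n[d]$. If $m_d\notin\operatorname{conv}V[d]$, then $V$ misses all vertices of this face in some closed half-space containing $m_d$. By symmetry, there are at least $2^{n-9}$ such vertices. Half-spaces cut out only $2^{O(n^2)}$ subsets of $\{0,1\}^n$. So the probability that this happens for some $d$ is at most $(3n)^8\,2^{O(n^2)}(1-2^{-9})^N$.

Both probabilities tend to zero. Thus, for large $n$, there is a polytope $P$ satisfying Property B such that $d=m_{-d}-m_d\in P-P$ for all these $d$. The set $S$ of 0-1 vectors with four ones then satisfies $w_S\le w_P$, although $|S|=\binom n4>n^3\ge|V|$.

Theorem 3.1 does not require Property B, and it has other consequences. For instance, let $S\subseteq\{0,1\}^n$ and $T=\{(x-y)^+\mid x,y\in S\}$, where $^+$ denotes the positive part. Given a cube in $S$, subtract from each of its points the opposite point and take the positive part. The result is a translate of the cube lying in $T$. Hence $S\preceq T$ and $|S|\le|T|$. This is the inequality of Marica and Schönheim [7] on set differences, whose equality case was determined by Aharoni and Holzman [1].

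We leave two questions open. The first is whether the inequality $w_Q\le w_P$, for equality constrained 0-1 polytopes with parallel affine hulls of the same dimension, also implies that $Q$ has at most the volume of $P$. The second is whether a partial reflection of an equality constrained 0-1 polytope can be found in polynomial time from an oracle for its widths.
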